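# Formal Privacy Guarantees for Lipschitz-tested queries from a single Laplace shift

Claude

*Autonomous unpublished manuscript*

**Abstract**

A user of cloud based inference can protect a neural encoding by testing whether the network is stable near the input and, if so, releasing the encoding with noise. The manuscript *Formal Privacy Guarantees for Neural Network queries by estimating local Lipschitz constant* states that such a mechanism is $(2\epsilon,\delta/2,R)$-semantic neighborhood private. In this work, we prove the guarantee from one inclusion of balls, one Laplace tail bound and one comparison of densities, with no auxiliary lemma or composition theorem. The proof also exposes a calibration error. With the noise as printed, the optimal privacy parameter is $(1+R)\epsilon$, so the stated guarantee holds for $R\le 1$ and can fail for every $R>1$. Multiplying the output noise by $R$ makes it hold for all $R$.

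## 1. Introduction

Sending a learned encoding to a service provider does not by itself protect the underlying input. Additive noise gives a formal guarantee, but noise calibrated to the worst-case behavior of a neural network can erase the signal. Propose-Test-Release (PTR) (Dwork & Lei, 2009) allows less noise on inputs that pass a private stability test. The manuscript named above (Anonymous, n.d.), which we call *the source*, builds this test from the local Lipschitz constant, which can be computed for ReLU networks (Jordan & Dimakis, 2020). The framework also appears in Singh et al. (2023). Our statement numbers and corrections refer only to the anonymous manuscript.

The source reaches its main result, Theorem 3.4, through three lemmas. They compare local sensitivity with the Lipschitz constant, compare the test score with a distance to instability, and bound the global sensitivity of the score. It then proves that the test is private and composes the test with the release. We observe that a ball on which the network is Lipschitz controls both the score and the network's value at any neighbor of its center. Treating the score and the value as one vector then finishes the proof in one step.

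Our scope is the privacy theorem, and we do not revisit training or utility. Sec 2 recalls the definition, Sec 3 states the guarantee, and Sec 4 examines it on a small network. Related work is in Sec A and the complete proofs are in Sec B. We make the following contributions:

- We give a short, self-contained proof for arbitrary queries, metrics and noise scales.
- We recover the source's theorem with its mechanism unchanged for $R\le1$, with a better constant when $R<1$. This covers all of its experiments, which use $R\in\{0.1,0.2,0.5\}$. With rescaled output noise we obtain it for all $R$.
- We show that the printed statement is false for $R>1$, so this qualification cannot be avoided.

## 2. Privacy Definition

Let $(\mathcal X,d)$ be a metric space, and write $\mathcal N(\mathbf x,r)=\{\mathbf y: d(\mathbf x,\mathbf y)\le r\}$. Two points are *neighbors* if their distance is at most $R$. In the application, $\mathcal X$ is the embedding space. The mechanism and the semantic distance see a raw input only through its embedding, so a guarantee on $\mathcal X$ is also a guarantee for raw inputs.

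We use the source's definition, which adapts $d_{\mathcal X}$-privacy (Chatzikokolakis et al., 2013). A mechanism $\mathcal M$ is **$(\epsilon,\delta,R)$-semantic neighborhood private** if, for all neighbors $\mathbf x,\mathbf x'$ and all measurable sets $S$ of outputs,

$$\mathbb P(\mathcal M(\mathbf x)\in S)\le e^{\epsilon}\,\mathbb P(\mathcal M(\mathbf x')\in S)+\delta. \qquad (1)$$

We abbreviate this to *$(\epsilon,\delta,R)$-private*.

## 3. Verifying Privacy in one step

**Setup:** Fix $\epsilon,\delta,R>0$, a query $f:\mathcal X\to\mathbb R^m$, a norm $\|\cdot\|$ on $\mathbb R^m$, and a proposed bound $\Delta>0$ (the source's $\Delta^p_{LS}$). Call a radius $r$ *admissible at* $\mathbf x$ if $r\ge R$ and

$$\|f(\mathbf y)-f(\mathbf y')\|\le\Delta\, d(\mathbf y,\mathbf y')\qquad\text{for all }\mathbf y,\mathbf y'\in\mathcal N(\mathbf x,r).$$

The source's test score is

$$\phi(\mathbf x)=\tfrac12\sup\{r: r\text{ is admissible at }\mathbf x\},\qquad \sup\emptyset=0. \qquad (2)$$

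**Testing and releasing:** Let $U\in\mathbb R$ and $W\in\mathbb R^m$ be independent, with densities proportional to $e^{-|u|}$ and $e^{-\|w\|}$. For the $\ell_1$ output norm that the source uses, these are $m+1$ independent standard Laplace variables. For noise scales $a,b>0$, define

$$\mathcal M_{a,b}(\mathbf x)=\begin{cases}\perp & \text{if }\phi(\mathbf x)+aU\le a\ln(1/\delta),\\ f(\mathbf x)+bW&\text{otherwise.}\end{cases}\qquad (3)$$

The mechanism $\mathcal M_1$ that the source describes just before its Theorem 3.4 is the case $a=R/\epsilon$, $b=\Delta/\epsilon$. Its pseudocode differs from that description and is treated in Sec C.

**Theorem 3.1.** *The mechanism $\mathcal M_{a,b}$ is $(\kappa,\delta/2,R)$-private, where $\kappa=R/a+R\Delta/b$. Proof in Sec B.*

Substituting the noise scales gives the source's theorem.

**Corollary 3.2.**

*(i) $\mathcal M_1$ is $((1+R)\epsilon,\delta/2,R)$-private. In particular, it is $(2\epsilon,\delta/2,R)$-private whenever $R\le1$.*

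*(ii) With output noise scale $R\Delta/\epsilon$ in place of $\Delta/\epsilon$, it is $(2\epsilon,\delta/2,R)$-private for every $R>0$.*

## 4. A worked example

**Setup:** Take $\mathcal X=\mathbb R$ with the usual distance, $\Delta=1$, and the two-neuron network

$$f(t)=\mathrm{ReLU}(t)-2\,\mathrm{ReLU}(-t).$$

Its slope is $2$ on the negative axis and $1$ on the positive axis. Hence $r$ is admissible at $t$ exactly when $R\le r\le t$, and

$$\phi(t)=t/2\ \text{ for } t\ge R,\qquad \phi(t)=0\ \text{ for } t<R. \qquad (4)$$

**Is the factor $1+R$ necessary?** This network shows that it is, at every radius.

**Proposition 4.1.** *For every $R>0$ and $0\le c<1+R$, there are $\epsilon>0$ and $\delta\in(0,1)$ such that $\mathcal M_1$, run on this network, is not $(c\epsilon,\delta/2,R)$-private. Proof in Sec B.*

Taking $c=2$ shows that the printed theorem is valid for all $f,\epsilon,\delta$ precisely when $R\le1$.

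**Could the source's lemmas be used instead?** Two of them fail on this network. Its Lemma 3.3 asserts that $\phi$ is $1$-Lipschitz, but (4) jumps at $t=R$. Its Lemma 3.2 asserts that $\phi\le\gamma$, where $\gamma$ is the distance to the set of points whose local sensitivity at radius $R$ exceeds $\Delta$. Here that set is $(-\infty,R)$, so $\gamma(R)=0<\phi(R)$. Our proof needs only that the scores of neighbors differ by at most $R$, which remains true across the jump.

## 5. Conclusion

We proved the privacy guarantee for PTR with a local Lipschitz test by looking at one pair of neighbors at a time. Either both scores vanish and only the additive term $\delta/2$ is spent, or the two runs differ by a bounded shift of one noise vector and only the multiplicative term is spent. The length of that shift determines the correct calibration.

## References

Anonymous. Formal privacy guarantees for neural network queries by estimating local Lipschitz constant. Manuscript, n.d.

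Barthe, G., Fong, N., Gaboardi, M., Grégoire, B., Hsu, J., and Strub, P.-Y. Advanced probabilistic couplings for differential privacy. arXiv:1606.07143, 2016.

Brunel, V.-E. and Avella-Medina, M. Propose, Test, Release: Differentially private estimation with high probability. arXiv:2002.08774, 2020.

Chatzikokolakis, K., Andrés, M. E., Bordenabe, N. E., and Palamidessi, C. Broadening the scope of differential privacy using metrics. In *PETS*, pp. 82–102, 2013.

Dwork, C. and Lei, J. Differential privacy and robust statistics. In *STOC*, pp. 371–380, 2009.

Dwork, C., McSherry, F., Nissim, K., and Smith, A. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

Hardt, M. and Talwar, K. On the geometry of differential privacy. In *STOC*, 2010.

Jordan, M. and Dimakis, A. G. Exactly computing the local Lipschitz constant of ReLU networks. In *NeurIPS*, 2020.

Redberg, R., Zhu, Y., and Wang, Y.-X. Generalized PTR: User-friendly recipes for data-adaptive algorithms with differential privacy. In *AISTATS*, 2023.

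Singh, A., Vepakomma, P., Sharma, V., and Raskar, R. Posthoc privacy guarantees for collaborative inference with modified Propose-Test-Release. In *NeurIPS*, 2023.

Thakurta, A. G. and Smith, A. Differentially private feature selection via stability arguments, and the robustness of the Lasso. In *COLT*, 2013.

Vadhan, S. The complexity of differential privacy. In *Tutorials on the Foundations of Cryptography*, pp. 347–450. Springer, 2017.

Wang, J. T., Mahloujifar, S., Wang, S., Jia, R., and Mittal, P. Rényi differential privacy of Propose-Test-Release and applications to private and robust machine learning. arXiv:2209.07716, 2022.

## A. Related Work

**Lipschitz tests** of the form (2), the mechanism and the target guarantee all come from the source, which also uses nested balls in its lemmas. We know of no independent proof for this mechanism.

**Short analyses of PTR** are available for the Hamming metric (Vadhan, 2017; Brunel & Avella-Medina, 2020). The closest to ours is that of Wang et al. (2022, Sec 4.1). They note that a pair with distant query values has both scores equal to zero, and they handle the remaining pairs by composition. Our case distinction is essentially theirs, and it is familiar from the distance-to-instability mechanism (Thakurta & Smith, 2013), for which Barthe et al. (2016) give a coupling proof. Redberg et al. (2023) give a general PTR theorem that assumes a private test and also uses composition.

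To apply those arguments here, one must first prove that the test is private. The classical score is a distance to a fixed set and so is automatically $1$-Lipschitz, whereas $\phi$ can be discontinuous. Our simplification is to read the needed bounds on both $\phi$ and $f$ from one ball and compare the joint noise once. This removes local sensitivity, the distance $\gamma$, the separate analysis of the test, and composition.

**Shifting a Laplace vector** is the original privacy argument of Dwork et al. (2006). For noise adapted to a general norm, see also Hardt & Talwar (2010). We include the calculation, so the proofs below rely on no cited result.

## B. Proofs

**Theorem B.1** (Theorem 3.1). *The mechanism $\mathcal M_{a,b}$ is $(\kappa,\delta/2,R)$-private, where $\kappa=R/a+R\Delta/b$.*

*Proof.* Take neighbors $\mathbf x,\mathbf x'$, named so that $\phi(\mathbf x)\ge\phi(\mathbf x')$. Both comparisons of probabilities below hold in both directions.

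*Suppose $\phi(\mathbf x)=0$.* Then $\phi(\mathbf x')=0$ too. Run on the same noise, both inputs give $\perp$ unless $U>\ln(1/\delta)$. So the probabilities of any set of outputs differ by at most

$$\mathbb P(U>\ln(1/\delta))\le\int_{\ln(1/\delta)}^\infty\tfrac12e^{-u}\,du=\frac\delta2 .$$

*Suppose $\phi(\mathbf x)>0$.* Let $r$ be any radius admissible at $\mathbf x$. By the triangle inequality,

$$\mathbf x'\in\mathcal N(\mathbf x',r-R)\subseteq\mathcal N(\mathbf x,r).$$

Hence $\|f(\mathbf x)-f(\mathbf x')\|\le R\Delta$. Moreover, either $r<2R$ or $r-R$ is admissible at $\mathbf x'$, and in both cases $r/2\le\phi(\mathbf x')+R$. Taking the supremum over $r$ gives $\phi(\mathbf x)\le\phi(\mathbf x')+R$. Therefore, in the norm $\|(u,w)\|=|u|+\|w\|$, the vector $v=(\phi/a,\,f/b)$ satisfies

$$\|v(\mathbf x)-v(\mathbf x')\|\le R/a+R\Delta/b=\kappa .$$

The vectors $v(\mathbf x)+(U,W)$ and $v(\mathbf x')+(U,W)$ have densities $Ce^{-\|z-v(\mathbf x)\|}$ and $Ce^{-\|z-v(\mathbf x')\|}$, with the same constant $C$. By the triangle inequality, these are within a factor $e^\kappa$ of each other at every $z$. The mechanism applies a fixed map to the noisy vector, sending $(u,w)$ to $\perp$ if $u\le\ln(1/\delta)$ and to $bw$ otherwise. Integrating over the preimage of $S$ shows that the two probabilities of $S$ are within a factor $e^\kappa$.

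(If $\phi(\mathbf x)=\infty$, the bound on the scores forces $\phi(\mathbf x')=\infty$. Both tests then always pass, and the same comparison applies with the first coordinate deleted.) □

**Proposition B.2** (Proposition 4.1). *For every $R>0$ and $0\le c<1+R$, there are $\epsilon>0$ and $\delta\in(0,1)$ such that $\mathcal M_1$, run on the network of Sec 4, is not $(c\epsilon,\delta/2,R)$-private.*

*Proof.* Fix $0<\eta<\min\{\frac12,\,1+R-c\}$ and set

$$x=2(1-\eta)R,\qquad x'=x-R,\qquad \delta=e^{-\epsilon},\qquad S=[x,\infty).$$

Then $0<x'<R<x$, so $f(x)=x$ and $f(x')=x'$. By (4), $\phi(x)=(1-\eta)R$ and $\phi(x')=0$. From (3),

$$\mathbb P(\mathcal M_1(x)\in S)=\mathbb P(U>\eta\epsilon)\,\mathbb P(W\ge0)=\tfrac14e^{-\eta\epsilon},$$

$$\mathbb P(\mathcal M_1(x')\in S)=\mathbb P(U>\epsilon)\,\mathbb P(W\ge R\epsilon)=\tfrac14e^{-(1+R)\epsilon}.$$

So $(c\epsilon,\delta/2,R)$-privacy would require

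$$1\le e^{-(1+R-c-\eta)\epsilon}+2e^{-(1-\eta)\epsilon}.$$

The right side tends to $0$ as $\epsilon\to\infty$. □

For instance, take $R=c=\epsilon=2$, $\delta=e^{-2}$, $x=3$ and $x'=1$. The printed theorem would then give $\frac14e^{-1/2}\le\frac34e^{-2}$, but the left side is about $0.152$ and the right side is about $0.102$.

## C. Discussion

**What about the source's pseudocode?** Its Algorithm 1 approximates $\phi$ by bisection and needs two repairs to agree with (2). It must evaluate the Lipschitz constant at the midpoint radius, and it must assign score $0$ when $R$ itself fails the Lipschitz check. After these repairs, the score is half the largest accepted radius in a data-independent grid $\{R,R+h,\dots,R+kh\}$, or $0$ if there is none. The spacing $h$ is at most the search tolerance.

If $h\le R$, Theorem 3.1 holds for this score with the same constants. Only one step of the proof changes. When $r\ge2R$, round $r-R$ down to the grid. The resulting radius is at least $r-2R$, and it is accepted at $\mathbf x'$ because its ball lies inside $\mathcal N(\mathbf x,r)$. Thus $r/2\le\phi(\mathbf x')+R$ as before. The pseudocode uses the scales $a=1/\epsilon$ and $b=\Delta/\epsilon$, which give $\kappa=2R\epsilon$. This is again at most $2\epsilon$ for $R\le1$.

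**Limitations:** i) As in the source, the network, the metric and all parameters must be chosen independently of the private input. ii) The guarantee concerns neighbors in the chosen metric and does not certify that this metric reflects semantic similarity. iii) We assume exact Lipschitz checks and exact sampling of the noise.
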